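# A Short Convergence Proof for Fault-Tolerant Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedPG-BR (Fan et al., NeurIPS 2021) is a federated policy gradient method designed to converge when fewer than half of the agents are Byzantine. We give a short proof of its convergence theorem, based on three scalar inequalities for the inner loop and one triangle inequality for the filter. The theorem is false as printed: it needs corrections to its parameters and a small change to how the filter picks its centre. We give a counterexample for each correction. We then prove the corrected theorem for every Byzantine fraction below one half, with smaller constants than the original proof arrives at.

## 1 Introduction

*Reinforcement learning* (RL) needs many trajectories, and an agent that interacts with a real system can afford few. In *federated* RL, $K$ agents pool their gradient estimates and keep their trajectories private, at the risk that some estimates are corrupted. Fan et al. [1] proposed FedPG-BR for this setting. Their main result [1, Theorem 6] concerns $T$ rounds with batch size $B$ and a fraction $\alpha<1/2$ of Byzantine agents. In the notation recalled below, it reads

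$$
\mathbb E\|\nabla J(\tilde\theta_a)\|^2\le \frac{c_1\Psi\Delta}{TB^{1/3}}+\frac{c_2\,\sigma^2}{(1-\alpha)^2KB}+\frac{c_3\,\alpha^2\sigma^2V}{(1-\alpha)^2B}. \tag{1}
$$

The statement has $(c_1,c_2,c_3)=(2,8,96)$. A note at the end of the proof in the arXiv version amends this to $(8,32,384)$.

A reader who wants to verify (1) meets two obstacles. The first is length. The proof in [1], the only one we know of, uses ten lemmas and three claims. It also leaves the aggregation error to Khanduri et al. [2] and the importance weights to Xu et al. [3].

The second is that the printed statement is false. Besides the authors' own amendment of $c_1$, it needs three corrections.

- **Step size.** The first term must depend on the step size. It has the form (1) at the largest permitted step, which is the case treated in the proof in [1].
- **A missing square.** The constant $\Phi=L_g+C_g^2C_w$ must be $L_g^2+C_g^2C_w$. The square is lost in [1, Lemma 11].
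- **The filter.** Its first rule selects a centre and then tests it. It should select among the centres that pass the test. Otherwise, for $\alpha$ close to $1/2$, an adversary can stop all learning.

**Contributions.** With these corrections and no additional assumption, we prove (1) for all $\alpha<1/2$ with $(c_1,c_2,c_3)=(16/3,8,90)$ (Section 4). The whole proof is in Appendices A, C and D, and the only inequality it imports is the vector Hoeffding bound. Two supplements are not needed for the proof. Section 5 shows that none of the corrections can be omitted. Appendix E shows that the uncorrected filter suffices when $\alpha\le1/12$, and for any fixed $\alpha<1/2$ when $K$ is large.

## 2 Background

**Stochastic variance-reduced gradient.** The inner loop of FedPG-BR is the SCSG method of Lei et al. [4], and the geometric identity (5) below is theirs. The proofs in [1, 2] follow their analysis. Tracking the objective together with the distance to the snapshot is standard, and is usually done through a Lyapunov function [5, 6]. Li and Li [7] gave a simpler analysis for epochs of fixed length, but it needs large mini-batches to reach the SCSG rate, whereas (1) has mini-batch size one. We handle bias by polarization, as is usual for biased SGD [8].

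**Policy gradient.** Consider a Markov decision process (MDP) with horizon $H$, discount $\gamma\in(0,1)$ and rewards in $[0,R]$. A policy $\pi_\theta$, $\theta\in\mathbb R^d$, induces a trajectory density $p(\tau|\theta)$. The objective $J(\theta)$ is the mean of the discounted return $\mathcal R(\tau)$. The REINFORCE and GPOMDP estimators are unbiased for $\nabla J(\theta)$, and both have the form

$$
g(\tau|\theta)=\sum_{h=0}^{H-1}A_h(\tau)\nabla\log\pi_\theta(a_h|s_h),\qquad |A_h|\le\frac{R+|C_b|}{1-\gamma}, \tag{2}
$$

where $C_b$ measures the baseline. Variance reduction for policy gradient [9, 3] uses the importance weight $\omega(\tau|\theta,\theta')=p(\tau|\theta')/p(\tau|\theta)$. Our Lemma 9 uses the same splitting as Xu et al. [3], followed by a first-derivative estimate of the weight.

**Fault tolerance.** The filter descends from those of Alistarh et al. [10] and Khanduri et al. [2]. Comparing a selected set with the good set through their symmetric difference is familiar from minimum-diameter averaging [11]. Later work [12, 13] gives guarantees for other Byzantine-tolerant policy gradient algorithms.

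## 3 Fault-tolerant federated reinforcement learning

### 3.1 Problem statement

A trusted server and $K$ agents each hold a copy of the same MDP. Each round has a set $\mathcal G$ of at least $(1-\alpha)K$ good agents, where $0\le\alpha<1/2$. This set may depend on earlier rounds. Good agents and the server use fresh, independent randomness. The other agents send arbitrary vectors, which may depend on what the good agents send.

**Notations.** Norms are Euclidean or spectral. We write $\Delta=\sup J-J(\tilde\theta_0)$, where $\tilde\theta_0$ is the initial parameter. Reports are counted with multiplicity.

### 3.2 Technical challenges

*Persistent bias.* The aggregation error $e$ biases every inner step of a round. In [1, 2] the resulting inner products are removed by two dedicated lemmas and a tuned Young inequality. We work with the conditional mean $u=\nabla J+e$ of the update. Polarization then produces a positive term $\|u\|^2$, which pays for almost all of the second-order loss, including the noise.

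*Discarded good agents.* The analysis in [1] rests on the filter keeping every good agent, which it need not do. We use only that the kept set is large and has small diameter. The scale of that diameter comes from the following assumption of [1].

**Assumption 1** (Bounded noise). There is $\sigma>0$ such that, for every $\theta$, $\|g(\tau|\theta)-\nabla J(\theta)\|\le\sigma$ almost surely when $\tau\sim p(\cdot|\theta)$.

### 3.3 Algorithm description

Round $t=1,\dots,T$ of FedPG-BR, with mini-batch size one, runs as follows.

1. The server broadcasts $\theta_0=\tilde\theta_{t-1}$.
2. Each agent $k$ sends a report $\mu^{(k)}$. A good agent reports the mean of $g(\tau|\theta_0)$ over $B$ trajectories drawn from $p(\cdot|\theta_0)$.
3. The filter keeps a set $\mathcal G_t$ of agents, and $\mu_t$ is the mean of their reports.
4. The server draws $N$ with $\Pr(N=n)=\frac1{B+1}\big(\frac B{B+1}\big)^n$ for $n\ge0$. For $0\le n<N$ it samples $\tau_n\sim p(\cdot|\theta_n)$ and sets
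$$v_n=g(\tau_n|\theta_n)-\omega(\tau_n|\theta_n,\theta_0)\,g(\tau_n|\theta_0)+\mu_t,\qquad \theta_{n+1}=\theta_n+\eta v_n .$$
5. The server sets $\tilde\theta_t=\theta_N$.

The output $\tilde\theta_a$ is uniform on $\tilde\theta_1,\dots,\tilde\theta_T$.

To describe the filter, fix $\delta\in(0,1)$ and put $V=2\log(2K/\delta)$ and $r=\sigma\sqrt{V/B}$. At scale $\rho$, two reports are *neighbours* if their distance is at most $2\rho$. Let $S$ consist of the reports that have more than $K/2$ neighbours, counting themselves. The *centre* is the member of $S$ nearest to the mean of $S$, and the filter keeps its neighbours.

Rule R1 does this at scale $r$, and *succeeds* if it keeps at least $(1-\alpha)K$ reports. If it keeps fewer, or finds no centre, rule R2 is used instead, at scale $\sigma$. By Assumption 1, R2 always finds a centre.

**The correction.** *R1 chooses its centre only among those members of $S$ that have at least $(1-\alpha)K$ neighbours.* The output is unchanged whenever the original R1 succeeds, and is always unchanged when $\alpha=0$.

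## 4 Theoretical results

The remaining assumptions are also those of [1].

**Assumption 2** (Policy derivatives). For all $\theta,s,a$, we have $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le M$.

It has the following standard consequence [3], which we reprove in Appendix D.

**Proposition 3** (Smoothness). *The objective $J$ is $L$-smooth, and $g(\tau|\cdot)$ is $L_g$-Lipschitz and bounded by $C_g$, where*

$$
L=\frac{HR(M+HG^2)}{1-\gamma},\qquad L_g=\frac{HM(R+|C_b|)}{1-\gamma},\qquad C_g=\frac{HG(R+|C_b|)}{1-\gamma}.
$$

**Assumption 4** (Importance weights). For all $\theta,\theta'$, we have $\operatorname{Var}\,\omega(\tau|\theta,\theta')\le W$ when $\tau\sim p(\cdot|\theta)$.

As in [1], put $C_w=H(2HG^2+M)(W+1)$.

**Theorem 5** (Convergence of FedPG-BR). *Let Assumptions 1, 2 and 4 hold. Let $\Phi\ge L_g^2+C_g^2C_w$ and $\Psi=(L\Phi)^{1/3}$, and suppose that*

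$$
0<\eta\le\frac1{2\Psi B^{2/3}},\qquad B\ge\frac{4\Phi}{L^2},\qquad \frac{2K}\delta\le e^{B/2},\qquad \delta\le\frac1{5KB}.
$$

*Then for every $\alpha\in[0,1/2)$, FedPG-BR with the corrected filter satisfies*

$$
\mathbb E\|\nabla J(\tilde\theta_a)\|^2\le\frac{8\Delta}{3\eta BT}+\frac{8\sigma^2}{(1-\alpha)^2KB}+\frac{90\,\alpha^2\sigma^2V}{(1-\alpha)^2B}.
$$

At $\eta=1/(2\Psi B^{2/3})$ this is (1), with the constants in Table 1. The value of $\Phi$ printed in [1] is admissible whenever $L_g\le1$. The further hypothesis $e^{\delta B/(2(1-2\delta))}\le2K/\delta$ of [1] holds automatically when $\delta\le1/(5KB)$.

*Table 1: Constants in (1).*

| Result | $c_1$ | $c_2$ | $c_3$ |
|---|---|---|---|
| [1], as printed (this $c_1$ is unattainable, see Section 5) | 2 | 8 | 96 |
| [1], as amended in its Appendix B | 8 | 32 | 384 |
| Theorem 5 | 16/3 | 8 | 90 |

The sample complexity of [1] follows. Here $\tilde O$ hides problem constants and logarithmic factors.

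**Corollary 6** (Sample complexity). *For $0<\epsilon\le1/K$, suitable parameters give $\mathbb E\|\nabla J(\tilde\theta_a)\|^2\le\epsilon$ with $\tilde O\big(\epsilon^{-5/3}K^{-2/3}+\alpha^{4/3}\epsilon^{-5/3}\big)$ trajectories per agent.*

In two regimes the filter can be left exactly as it is in [1].

**Proposition 7** (The original filter). *Suppose that $\alpha\le1/12$, or that $4/K+5/V\le(1-2\alpha)^3/50$. Then Theorem 5 holds for the original filter, with $14\sigma^2$ in place of $8\sigma^2$.*

Since $V\ge4\log K$, the second condition holds for each fixed $\alpha<1/2$ once $K$ is large enough.

## 5 Counterexamples

Both examples have $H=1$, $\gamma=1/2$ and $\tilde\theta_0=0$. The actions are $a=1$, with reward $R$, and $a=-1$, with reward $0$. The baseline is $R/2$.

**The original filter can stop all learning.** Take $m$ good agents among $K=2m-3$, so that $(1-\alpha)K=m$, and let $K$ be large. Put $B=K^3$ and $\delta=1/(5KB)$, so that $V=O(\log K)$. Let the state $s$ be uniform on $\{1,\dots,\ell\}$, and let $f_0,\dots,f_\ell$ be an orthonormal basis of the parameter space. Set $R=1$ and

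$$
\pi_\theta(a|s)=\tfrac12+\tfrac a4\sin\langle\theta,\phi_s\rangle,\qquad \phi_s=f_s+\tfrac2Kf_0 .
$$

The assumptions hold with $\sigma=G=1$, $M=2$ and $W=9$, for every $\ell$. Hence the conditions on $B$ and $\delta$ hold for large $K$. At $\theta=0$ we have $g=\phi_s/4$, so $\|\nabla J(0)\|\ge1/(2K)$.

Suppose that $\theta_0=0$ and that all the states sampled by the agents are distinct. The good reports are then $f_0/(2K)+b_k$, where the $b_k$ are orthogonal to $f_0$ and to each other, with squared norm $q=1/(16B)$. Let $m-4$ Byzantine agents send

$$
z=\frac{f_0}{2K}+\frac{b_1+b_2+b_3}3+\sqrt{4r^2-\tfrac23q}\;f_s,
$$

where $s$ is an unsampled state. The last Byzantine agent sends minus the sum of all the other reports. Its $f_0$-coordinate differs from theirs by $1/2>2r$, so it is isolated at scale $r$.

The squared distance from $z$ to three of the good reports is $4r^2$, and to the rest it is $4r^2+\frac23q$. So $z$ has $m-1>K/2$ neighbours, and $S$ consists of the good reports and the copies of $z$.

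The member of $S$ nearest to its mean is the one that minimizes the sum of squared distances to $S$. This sum is at most $m(4r^2+\frac23q)$ for $z$, and at least $4(m-4)r^2+2(m-1)q$ for a good report. The second quantity exceeds the first by $(\frac43m-2-256V)q>0$. Thus $z$ is the centre, and R1 fails.

For large $K$, every report but the last has norm at most $1/K$, so all reports lie in the unit ball. R2 keeps them all, which gives $\mu_t=0$. Every $v_n$ is then zero, and the parameter stays at $0$.

Choose $T$ so that the first term of (1) is at most $K^{-3}$. Then choose $\ell$ so that, with probability at least $1/2$, the agents' states in all $T$ rounds are distinct. The left side of (1) is at least $1/(8K^2)$, and the right side is $O(K^{-3}\log K)$. So (1) fails for any constants $c_i$ and either value of $\Phi$.

**The parameters must be corrected.** Take one state, $K=1$, $\alpha=0$, $B=10$ and $\delta=1/50$. The two filters coincide here. For small $\kappa>0$, let

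$$
\pi_\theta(a)=\tfrac12(1+a\kappa\sin\theta),\qquad R=2\Lambda/\kappa .
$$

Then $J=R/2+\Lambda\sin\theta$ and $g=\Lambda\cos\theta/(1+a\kappa\sin\theta)$. We may take $G=M=3\kappa$, $W=1$ and $\sigma=2\Lambda\kappa$. This gives $L=12\Lambda(1+3\kappa)$, $L_g=C_g=18\Lambda$ and $C_w=O(\kappa)$. In each case below, $B\ge4\Phi/L^2$ for small $\kappa$.

*(a) Step size.* Let $\Lambda=1$, and fix $\kappa$ small and $T$ large. The right side of (1) is small, but the left side tends to $1$ as $\eta\to0$.

*(b) The square.* Let $\Lambda=1/\kappa$, and use the printed $\Phi$ with its largest step. Then $\eta\Lambda=\Theta(\Lambda^{1/3})$. By continuity, $\eta\Lambda\in2\pi\mathbb Z$ for some arbitrarily small values of $\kappa$. All iterates then lie in $2\pi\mathbb Z$, where $g=\Lambda$ and $\omega=1$. The left side of (1) equals $\Lambda^2$, while the right side tends to $2c_2/5$ as $T\to\infty$.

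*(c) The constant $c_1=2$.* Let $\Lambda=1$, and use either $\Phi$ with its largest step. As $\kappa\to0$, the step tends to some $\eta\in(0,1)$ and $\sigma\to0$. The iterates tend to the sequence $\vartheta_{n+1}=\vartheta_n+\eta\cos\vartheta_n$, which increases from $0$ to $\pi/2$. Multiply (1) by $\eta BT$, let $\kappa\to0$, apply (5) in each round, and let $T\to\infty$. With $c_1=2$ this gives $\sum_n\eta\cos^2\vartheta_n\le1$. But

$$
\sum_n\eta\cos^2\vartheta_n=\sum_n(\vartheta_{n+1}-\vartheta_n)\cos\vartheta_n>\int_0^{\pi/2}\cos\vartheta\,d\vartheta=1 .
$$

## 6 Conclusion and future work

The guarantee for FedPG-BR rests on two facts. The mean update controls the second-order loss of a round, and a large set of reports with small diameter has an accurate mean. With the corrected filter, these give the theorem for every $\alpha<1/2$. For the original filter, the bound holds in the regimes of Proposition 7 and fails in that of Section 5. We have not determined the boundary between them.

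## A Proof of Theorem 5

We use Lemma 8 for the aggregation error and Lemma 9 for the variance of an inner step. They are proved in Appendices C and D.

**Parameters.** The hypotheses give $e^{B/2}\ge2K/\delta\ge10B$, so the integer $B$ is at least $9$. We have

$$
L\Phi\eta^3B^2\le\tfrac18,\qquad \Phi\eta^2B\le\tfrac16,\qquad L\eta\le\tfrac18 . \tag{3}
$$

The first inequality is the step-size condition. The other two follow from it, using $B\ge4\Phi/L^2$ and the bound $L^2\le\frac87\Phi$ of Lemma 9:

$$
(\Phi\eta^2B)^3\le\frac{\Phi}{64L^2B}\le\frac1{256},\qquad (L\eta)^3\le\frac{L^2}{8\Phi B^2}\le\frac1{567}.
$$

**One round.** Condition on everything up to the computation of $\mu_t$. Let the inner loop run forever, independently of $N$. Put $e_t=\mu_t-\nabla J(\theta_0)$ and $u_n=\nabla J(\theta_n)+e_t$, and define

$$
\Gamma=\mathbb E\|\nabla J(\theta_N)\|^2,\quad U=\mathbb E\|u_N\|^2,\quad Q=\mathbb E\|v_N\|^2,\quad D=\mathbb E\|\theta_N-\theta_0\|^2 .
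$$

Since $\|v_n\|\le C_g(1+\omega)+\|\mu_t\|$, we have $\mathbb E\|v_n\|^2=O(1)$ and $\mathbb E\|\theta_n-\theta_0\|^2=O(n^2)$. So these four quantities are finite, and the sums below converge absolutely.

By Lemma 9, given the past, $v_n$ has mean $u_n$ and variance at most $\frac87\Phi\|\theta_n-\theta_0\|^2$. Hence

$$
Q\le U+\tfrac87\Phi D. \tag{4}
$$

Next, $\Pr(N>n)=B\Pr(N=n)$. So for a sequence $(X_n)$ independent of $N$, with $\mathbb E|X_N|<\infty$,

$$
\mathbb E\sum_{n<N}X_n=B\,\mathbb EX_N . \tag{5}
$$

Apply (5) to the increments of $\|\theta_n-\theta_0\|^2$, and use $2ab\le\frac12a^2+2b^2$:

$$
D=2\eta B\,\mathbb E\langle\theta_N-\theta_0,u_N\rangle+\eta^2BQ\le\tfrac12D+2\eta^2B^2U+\eta^2BQ. \tag{6}
$$

Apply (5) to the increments of $J(\theta_n)$. Smoothness and the identity $2\langle\nabla J(\theta_n),u_n\rangle=\|\nabla J(\theta_n)\|^2+\|u_n\|^2-\|e_t\|^2$ give

$$
\frac2{\eta B}\big(\mathbb EJ(\theta_N)-J(\theta_0)\big)\ge\Gamma-\|e_t\|^2+U-L\eta Q. \tag{7}
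$$

It remains to eliminate $D$, $Q$ and $U$. By (4) and (6),

$$
\big(1-\tfrac{16}7\Phi\eta^2B\big)Q\le\big(1+\tfrac{32}7\Phi\eta^2B^2\big)U .
$$

Multiplying by $L\eta$ and using (3) gives $\frac{13}{21}L\eta Q\le(\frac18+\frac47)U$, that is, $L\eta Q\le\frac98U$. Since $U\le2\Gamma+2\|e_t\|^2$, the right side of (7) is at least $\frac34\Gamma-\frac54\|e_t\|^2$.

**All rounds.** Taking full expectations, we obtain

$$
\mathbb E\|\nabla J(\tilde\theta_t)\|^2\le\frac8{3\eta B}\,\mathbb E\big[J(\tilde\theta_t)-J(\tilde\theta_{t-1})\big]+\frac53\,\mathbb E\|e_t\|^2 .
$$

Average over $t$. The first term telescopes, and Lemma 8 bounds the second. ∎

## B Proof of Corollary 6

Take $\delta=1/(5KB)$ and the largest permitted step. Since $K\epsilon\le1$, some $B=\tilde O(1/(K\epsilon)+\alpha^2/\epsilon)$ meets the hypotheses of Theorem 5 and makes its last two terms sum to at most $\epsilon/2$. The first term is at most $\epsilon/2$ for some $T=O(1+\epsilon^{-1}B^{-1/3})$. Each agent then samples $TB=O(B+B^{2/3}/\epsilon)$ trajectories, which is the stated bound. ∎

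## C The Byzantine filtering step

We use the vector Hoeffding inequality [14, Theorem 3.5]. If $X_i$ are independent centred random vectors in $\mathbb R^d$ with $\|X_i\|\le b_i$, then for every $u>0$,

$$
\Pr\Big(\Big\|\sum_iX_i\Big\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\sum_ib_i^2}\Big). \tag{8}
$$

**Lemma 8** (Aggregation error). *Under the hypotheses of Theorem 5,*

$$
(1-\alpha)^2\,\mathbb E\|e_t\|^2\le\frac{24\sigma^2}{5KB}+\frac{54\,\alpha^2\sigma^2V}B .
$$

*Proof.* Condition on the start of the round. Put $x_k=\mu^{(k)}-\nabla J(\theta_0)$ and $Z=\sum_{k\in\mathcal G}x_k$. By independence, $\mathbb E\|Z\|^2\le K\sigma^2/B$.

The kept set has more than $K/2$ members. So it contains a good agent, and at most a fraction $2\alpha$ of it is Byzantine. Since $V\le B$, we have $r\le\sigma$, and the kept reports have diameter at most $4\sigma$ under either rule. Thus $\|x_k\|\le\sigma$ for good agents and $\|x_k\|\le5\sigma$ for all kept agents. So we always have

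$$
(1-\alpha)\|e_t\|\le(1-\alpha)(1+8\alpha)\sigma\le3\sigma .
$$

By (8) and a union bound, with probability at least $1-\delta$ every good agent has $\|x_k\|\le r$. In that case every good report is an eligible centre, so R1 succeeds. The kept reports then have diameter at most $4r$, so they satisfy $\|x_k\|\le5r$. Each of $\mathcal G\setminus\mathcal G_t$ and $\mathcal G_t\setminus\mathcal G$ has at most $\alpha K$ members. Hence

$$
(1-\alpha)K\|e_t\|\le\Big\|Z-\sum_{k\in\mathcal G\setminus\mathcal G_t}x_k+\sum_{k\in\mathcal G_t\setminus\mathcal G}x_k\Big\|\le\|Z\|+6\alpha Kr .
$$

Combining the two bounds with $(a+b)^2\le3a^2+\frac32b^2$ gives

$$
(1-\alpha)^2\,\mathbb E\|e_t\|^2\le\frac{3\sigma^2}{KB}+54\alpha^2r^2+9\sigma^2\delta. \tag{9}
$$

Finally, $\delta\le1/(5KB)$ and $r^2=\sigma^2V/B$. ∎

## D Technical estimates for the gradient estimator

*Proof of Proposition 3.* The bounds on $g$ follow termwise from (2). Assumption 2 gives $\|\nabla\log p\|\le HG$ and $\|\nabla^2\log p\|\le HM$. Hence $\nabla^2J=\mathbb E\big[\mathcal R(\tau)(\nabla^2\log p+\nabla\log p\,\nabla\log p^{\top})\big]$ has norm at most $L$. ∎

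**Lemma 9** (Variance of an inner step). *Let $\tau\sim p(\cdot|\theta)$ and $\xi=g(\tau|\theta)-\omega(\tau|\theta,\theta')g(\tau|\theta')$. Then*

$$
\mathbb E\xi=\nabla J(\theta)-\nabla J(\theta'),\qquad \mathbb E\|\xi\|^2\le\tfrac87\Phi\|\theta-\theta'\|^2 .
$$

*Moreover, $L^2\le\frac87\Phi$.*

*Proof.* The formula for the mean is a change of measure. For $s\in[0,1]$, let $\omega_s=\omega(\tau|\theta,\theta+s(\theta'-\theta))$. Then

$$
\omega_0=1,\qquad |\partial_s\omega_s|\le HG\|\theta-\theta'\|\,\omega_s,\qquad \mathbb E\omega_s^2\le W+1 .
$$

Integrating in $s$ gives $\|\omega_1-1\|_{L^2}\le HG\sqrt{W+1}\,\|\theta-\theta'\|$. Put $\lambda=C_gHG\sqrt{W+1}$. Since $\xi=[g(\tau|\theta)-g(\tau|\theta')]+(1-\omega_1)g(\tau|\theta')$, we get

$$
\|\xi\|_{L^2}\le(L_g+\lambda)\|\theta-\theta'\| .
$$

The definitions also give $L\le L_g+\lambda$. It therefore suffices to show that $(L_g+\lambda)^2\le\frac87\Phi$. From $C_gM=L_gG$ we have $C_g^2C_w=2\lambda^2+L_g\lambda\sqrt{W+1}$, so

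$$
\Phi\ge L_g^2+L_g\lambda+2\lambda^2=\tfrac78(L_g+\lambda)^2+\tfrac18(L_g-3\lambda)^2 .\qquad∎
$$

## E Proof of Proposition 7

The correction to the filter was used only to show that R1 succeeds. We show that the original R1 fails with probability at most $2\delta$. Then (9) holds with $3\delta$ in place of $\delta$, and the constant $8$ becomes $\frac53(3+\frac{27}5)=14$.

**Concentration.** Scale so that $r=1$. Let $m=|\mathcal G|$, let $\bar x$ be the mean of the good $x_k$, and put $\nu^2=\frac1m\sum_{k\in\mathcal G}\|x_k-\bar x\|^2$.

For good $k$, the vector $x_k-\bar x$ is a combination of the good $x_j$ whose squared coefficients sum to at most $1$. By (8), all these vectors have norm at most $1$, except with probability at most $\delta$.

Inequality (8) also gives $\Pr(V\|x_k\|^2>u)\le2e^{-u/2}$, and hence $\mathbb Ee^{V\|x_k\|^2/4}\le3$. Since $m\nu^2\le\sum_{k\in\mathcal G}\|x_k\|^2$, Markov's inequality gives

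$$
\Pr(\nu^2>2/m+5/V)\le3^me^{-5m/4}e^{-V/2}\le\delta .
$$

**Geometry.** Exclude these two events and move the origin to $\bar x$. All good reports lie in the unit ball, so they belong to $S$. Suppose that R1 fails, with centre $z$. Then it discards more good reports than it keeps Byzantine ones. In particular $\|z\|>1$, and $z$ is Byzantine.

Let $Y$ be the Byzantine part of $S$. Then $|Y|\le\alpha|S|$, and the mean of $S$ is $c=|S|^{-1}\sum_{y\in Y}y$. No good report is nearer to $c$ than $z$ is. Averaging over the good reports gives $\|z-c\|^2\le\nu^2+\|c\|^2$. Therefore

$$
\|z\|^2\le\nu^2+2\langle z,c\rangle,\qquad\text{and so}\qquad 1<\|z\|\le\nu^2+2\alpha\max_{y\in Y}\|y\|. \tag{10}
$$

*Case $\alpha\le1/12$.* A Byzantine agent exists, so $K\ge12$, $m\ge11$ and $V\ge2\log(90K^2)>18$. Thus $\nu^2<1/2$. Each $y\in Y$ has a good neighbour, so $\|y\|\le3$. This contradicts (10).

*Case $4/K+5/V\le\beta^3/50$, where $\beta=1-2\alpha$.* Here $\nu^2\le\beta^3/50$. Each $y\in Y$ has more than $\beta K/2$ good neighbours, and one of them has squared norm at most $2\nu^2/\beta$. So $\|y\|\le2+\beta/5$, and (10) gives $\|z\|\le2-\beta$.

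Every discarded good report therefore has norm greater than $\beta$. There are at most $m\nu^2/\beta^2\le m/50$ such reports, so at most $m/50$ members of $Y$ are kept. Multiplying the first inequality of (10) by $|S|=m+|Y|$ gives

$$
m\|z\|^2\le|S|\nu^2+\sum_{y\in Y}\big(\|y\|^2-\|y-z\|^2\big).
$$

A summand is at most $2.2^2-4=0.84$ if $y$ is discarded, and at most $4.84$ if $y$ is kept. Since $|Y|\le m$, the right side is at most $(0.04+0.84+0.08)m<m$. This contradicts $\|z\|>1$. ∎
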